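# Relative error bounds and a second-order expansion for the minimum distance classification rule in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, the misclassification error of the minimum distance rule based on the Moore–Penrose inverse is studied for two normal groups with common covariance matrix $\Sigma$, when the dimension $p$ exceeds the degrees of freedom $n$. Explicit quantities $\ell$ and $\varepsilon$ are given such that the error equals $\Phi(-\ell)\exp\{O((1+\ell^4)\varepsilon)\}$, with absolute constants, whenever $(1+\ell^2)\varepsilon$ is small. This order is attained. If $\Sigma$ has bounded condition number, then $\varepsilon=O(n^{-1}+(p-n)^{-1})$ for all mean vectors. The term of order $1/n$ is found when $n\to\infty$ and $n\lambda_{\max}^2(\Sigma)/\operatorname{tr}\Sigma^2\to0$. A nonnormal approximation, which allows dominating eigenvalues, is shown to hold when an effective number of degrees of freedom grows faster than $n^{3/4}$.

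*AMS subject classification:* primary 62H30; secondary 62H10, 60F10

*Keywords:* Edgeworth expansion; Misclassification error; Moderate deviations; Moore–Penrose inverse; Singular Wishart

## 1. Introduction

This article is concerned with the probability that the minimum distance rule misclassifies an observation when there are more variables than degrees of freedom. Independent samples of sizes $N_1$ and $N_2$ are drawn from the groups $\Pi_i:N_p(\mu_i,\Sigma)$, $i=1,2$. Here $\mu=\mu_1-\mu_2\ne0$, and $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Let $\bar x_i$ be the sample means and $S$ the pooled covariance matrix, with
$$n=N_1+N_2-2,\qquad 1\le n<p .$$
The rule of Srivastava [14] assigns a new observation $x_0$ to the group with the smaller value of
$$D_i^{+2}=(1+N_i^{-1})^{-1}(x_0-\bar x_i)'S^+(x_0-\bar x_i),\tag{1.1}$$
where $S^+$ is the Moore–Penrose inverse. We study $e_1=\Pr\{D_1^{+2}>D_2^{+2}\mid x_0\in\Pi_1\}$. The other error follows on interchanging the groups. Put $a=(1+N_2^{-1})/(1+N_1^{-1})$ and define $\alpha,\beta>0$ by
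$$\alpha^{-2}=2(1+N_2^{-1}-a^{1/2}),\qquad \beta^{-2}=2(1+N_2^{-1}+a^{1/2}).\tag{1.2}$$

For $p<n$, expansions of the error go back to Okamoto [11]; see Kubokawa et al. [10] for second-order results when $p$ grows with $n$. For $p>n$, the linear rule based on $S^+$ has been approximated by Raudys and Duin [12] in the spherical case, and studied further by Hoyle [9] and Yamada et al. [17]. Bodnar and Parolya [1] obtained limits of weighted traces of powers of $S^+$ when $p/n$ converges and the spectrum is bounded. First-order formulas for the ridge rule are given in [6,16,18].

The closest result to ours is Theorem 3.1 of [14], an Edgeworth formula for $e_1$ with stated remainder $o(n^{-1/2})$. It is derived by letting $p\to\infty$ and then $n\to\infty$. Its assumptions are that $p^{-1}\operatorname{tr}\Sigma^j$, $j\le4$, have finite positive limits and that $\theta^2$ has a finite limit, where we write
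$$\theta^2=\frac{n\,\mu'\Sigma\mu}{\operatorname{tr}\Sigma^2},\qquad \ell_0=\frac{\alpha\beta\theta^2}{\{n+(\alpha^2+\beta^2)\theta^2\}^{1/2}},\qquad \zeta=\frac{n\lambda_1^2}{\operatorname{tr}\Sigma^2}.\tag{1.3}$$
The formula as printed needs a correction by a factor of two in $\theta^2$; see Remark 3.1.

A limit formula does not say how accurate it is, and an additive remainder says little about a rule that seldom errs. Our aim is to obtain second-order accuracy and to control the relative error. With $\ell$, $\varepsilon$ and $f$ as defined in Section 2, we prove three results in Section 3.

1. For all values of the parameters, $|e_1-\Phi(-\ell)|\le C\varepsilon$. If $(1+\ell^2)\varepsilon\le c$, then also $|\log\{e_1/\Phi(-\ell)\}|\le C(1+\ell^4)\varepsilon$. Both orders are attained. For a bounded condition number and $p\ge2n$, the remainder is $O(1/n)$, and the relative bound reaches errors that are exponentially small in $n$.
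2. If $n\to\infty$ and $\zeta\to0$, then $e_1=\Phi(-\ell)+(\ell^3+\ell)\phi(\ell)/(4n)+o(1/n)$, with no condition on $\mu$ or on $N_1/N_2$.
3. If $f/n^{3/4}\to\infty$, an explicit nonnormal formula approximates $e_1$ with error $o(1)$, with no further condition on $\Sigma$, $\mu$ or $p$.

The supporting lemmas are proved in the Appendix. Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. We have not evaluated them numerically.

## 2. The standardized distance between the groups

In this section, we define $\ell$ and $\varepsilon$, and bound $\varepsilon$ for several classes of covariance matrices.

### 2.1. Definitions

Since $p>n$, there is a unique $\kappa>0$ for which $P=\Sigma(\Sigma+\kappa I)^{-1}$ has trace $n$. The eigenvalues of $P$ are $\pi_i=\lambda_i/(\lambda_i+\kappa)$. Let
$$f=\sum_i\pi_i(1-\pi_i),\qquad \omega_j=f^{-1}\operatorname{tr}P^j,\qquad\omega=\omega_2,\qquad r=\pi_1^2+\omega .\tag{2.1}$$
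We call $f$ the effective degrees of freedom. Note that $1+\omega=n/f$. The weights $w_i=\pi_i(1-\pi_i)/f$ sum to one. Put
$$d_j=\sum_iw_i\pi_i^j,\qquad b_3=1+d_1,\qquad b_4=b_3+2b_3d_1-d_2,$$
$$K=(1+\omega_2)P^4-2(b_3\omega_2-\omega_3)P^3+(b_4\omega_2-2b_3\omega_3+\omega_4)P^2.\tag{2.2}$$
With $\eta=\Sigma^{-1/2}\mu$, write
$$\mathcal L(A)=\operatorname{tr}A+(\alpha^2+\beta^2)\eta'A\eta,\qquad v=\mathcal L(K),\qquad v_0=\mathcal L(P^2).$$
The standardized distance and the error parameter are
$$\ell=\frac{\alpha\beta\,\eta'P^2\eta}{\sqrt v},\qquad \varepsilon=\frac{r^2}{v}\Big(1+\frac{v_0^2}{fv}\Big).\tag{2.3}$$

Neither the rule nor these quantities change under a rotation or a common rescaling of the data. We therefore take $\Sigma=\Lambda=\operatorname{diag}(\lambda_i)$ and $\kappa=1$ in the proofs.

### 2.2. Some inequalities

Expanding the square below shows that
$$K_{ii}=\pi_i^4+\frac{\pi_i^2}{f}\sum_j\pi_j^2\{(b_3-\pi_i-\pi_j)^2+b_4-b_3^2\},\tag{2.4}$$
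where $b_4-b_3^2=d_1+d_1^2-d_2\in[d_1^2,2]$. Let $\bar\pi=\omega_3/\omega_2$, so that $d_1=\omega(1-\bar\pi)$, and let $d_*=\max(1-\bar\pi,d_1)$. Then
$$P^4\le K\le6rP^2,\qquad K\ge\tfrac12d_*^2\omega P^2,\qquad \operatorname{tr}K\ge f\omega^2/16 .\tag{2.5}$$

The first statement is immediate from (2.4). For the second, Jensen's inequality gives
$$K_{ii}/\pi_i^2\ge\pi_i^2+\omega(1-\bar\pi+d_1-\pi_i)^2+\omega d_1^2 .$$
We use the last term if $\omega\ge1$, and the first two terms if $\omega<1$.

For the third, Jensen's inequality gives $\operatorname{tr}K\ge\operatorname{tr}P^4+f\omega^2\{(1+d_1-2\bar\pi)^2+d_1^2\}$. If the expression in braces is below $1/16$, then $3/8<\bar\pi<3/4$ and $\omega<1$. In that case $\operatorname{tr}P^4\ge\bar\pi^2f\omega\ge f\omega^2/16$.

Since $v_0\ge f\omega$, we obtain bounds that do not involve the means:
$$\frac1{36f}\le\varepsilon\le\frac{6(1+\pi_1^2/\omega)^2}{d_*^4\,f}.\tag{2.6}$$

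### 2.3. Examples

*(i) Bounded condition number.* Suppose $\lambda_1/\lambda_p\le C_0$. Then $\pi_p\ge\pi_1/C_0\ge n/(C_0p)$. Also $\omega\ge\pi_p$, $f\ge\pi_p(p-n)$ and $d_*\ge\max(1-\pi_1,\pi_p)\ge1/(1+C_0)$. Hence, for all $p>n$,
$$\varepsilon\le C(C_0)\{n^{-1}+(p-n)^{-1}\}.$$
For $\Sigma=I$, formula (2.3) reduces to $\ell=\ell_0(1-n/p)^{1/2}$.

*(ii) Decaying eigenvalues.* Let $\lambda_i$ be proportional to $i^{-\gamma}$, with $\gamma>1$ and $p\ge2n$. Then $\pi_i=\{1+(i/i_0)^\gamma\}^{-1}$ for some $i_0$, and $\sum\pi_i=n$ forces $c(\gamma)n\le i_0\le2n$. Thus $\pi_i$ stays away from 0 and 1 for $n\le i\le2n$. It follows that $f/n$, $\omega$ and $d_*$ are bounded below, and $\varepsilon\le C(\gamma)/n$.

*(iii) Small $\zeta$.* Let $\zeta\le c$. From $\operatorname{tr}\Lambda\le n(1+\lambda_1)$ and $\operatorname{tr}\Lambda^2\le\lambda_1\operatorname{tr}\Lambda$ we get $\lambda_1\le2\zeta$. Therefore, up to factors $1+O(\zeta)$,
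$$\pi_i\sim\lambda_i,\quad f\sim n\sim\operatorname{tr}\Lambda,\quad r\sim\omega\sim n^{-1}\operatorname{tr}\Lambda^2,\quad v\sim\omega v_0,\quad \ell\sim\ell_0 .\tag{2.7}$$
Moreover $\lambda_1^2\le C\zeta\omega$, $\omega\le C\zeta$ and $c/n\le\varepsilon\le C/n$. For a bounded condition number, $\zeta=O(n/p)$. Under the moment conditions of [14], $\zeta=O(np^{-1/2})$.

## 3. Approximation of the misclassification error

### 3.1. An exact representation

We start from the reduction used in [14]. When $x_0\in\Pi_1$, the vectors
$$x=\alpha\Lambda^{-1/2}\{a^{1/2}(x_0-\bar x_1)-(x_0-\bar x_2)\},\qquad y=\beta\Lambda^{-1/2}\{a^{1/2}(x_0-\bar x_1)+(x_0-\bar x_2)\}$$
are independent of each other and of $S$, with
$$x\sim N_p(-\alpha\eta,I),\qquad y\sim N_p(\beta\eta,I).\tag{3.1}$$
We may write $nS=f\Lambda^{1/2}XX'\Lambda^{1/2}$, where $X$ is $p\times n$ with independent $N(0,1/f)$ entries. Let
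$$H=(X'\Lambda X)^{-1},\qquad B=\Lambda XH,\qquad M=BB'=f\Lambda^{1/2}(nS)^+\Lambda^{1/2}.\tag{3.2}$$
Then $e_1=\Pr\{T>0\}$, where $T=x'My$.

For a nonzero positive semidefinite matrix $A$, put
$$v_A=\mathcal L(A^2),\qquad \ell_A=\alpha\beta\,\eta'A\eta/\sqrt{v_A},\qquad \varepsilon_A=\|A\|^2/v_A .$$
Given $M$, the variable $T$ has variance $v_M$ and mean $-\ell_M\sqrt{v_M}$. Finally, let
$$U_1=\frac{\eta'M\eta}{\eta'P^2\eta}-1,\qquad U_2=\frac{v_M}{v}-1,\qquad U=|U_1|+|U_2|,$$
so that
$$\ell_M=\ell(1+U_1)(1+U_2)^{-1/2}.\tag{3.3}$$

### 3.2. Relative and absolute error

Suppose that $\varepsilon$ is below a small absolute constant, so that $f$ is large by (2.6). We apply Lemma A.3 to $\eta$ and to the coordinate vectors, and use $rv_0/v\ge1/6$. With $\|\cdot\|_q$ denoting the $L^q$ norm, this gives
$$|EU_1|+|EU_2|\le C\varepsilon,\qquad \|U\|_q\le C\sqrt{q\varepsilon}\quad(2\le q\le c/\varepsilon).\tag{3.4}$$
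Let $G=\{U\le\frac12,\ \|M\|\le C_1r\}$, where $C_1$ is a large absolute constant. By (3.4), Lemma A.2 and Markov's inequality with $q$ a small multiple of $1/\varepsilon$,
$$\Pr(G^c)\le2\exp(-c_0/\varepsilon)\tag{3.5}$$
for an absolute $c_0>0$. On $G$ we have $\varepsilon_M\le C\varepsilon$ and $c\ell\le\ell_M\le C\ell$.

Now let $(1+\ell^2)\varepsilon\le c$, and put $W=\log\{\Phi(-\ell_M)/\Phi(-\ell)\}$. By Lemma A.5(a), on $G$,
$$\Pr(T>0\mid M)=\Phi(-\ell)\exp\{W+O((1+\ell^4)\varepsilon)\}.\tag{3.6}$$
We have $-1\le(\log\Phi)''\le0$ and $\phi(\ell)/\Phi(-\ell)\le1+\ell$. Hence (3.3) gives, on $G$,
$$W=-\frac{\ell\phi(\ell)}{\Phi(-\ell)}\Big(U_1-\frac{U_2}2\Big)+O((1+\ell^2)U^2).$$
By (3.4) and (3.5), $|E(W\mid G)|\le C(1+\ell^2)\varepsilon$.

The conditional $L^q$ norm of $W$ is at most $C(1+\ell^2)\sqrt{q\varepsilon}$ for *every* $q\ge2$. For $q>c/\varepsilon$ this holds simply because $U\le\frac12$ on $G$. Thus $W$ is conditionally sub-Gaussian, and by Jensen's inequality and [15, Proposition 2.5.2],
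$$0\le\log E(e^W\mid G)-E(W\mid G)\le C(1+\ell^4)\varepsilon .$$
For $c$ small enough, (3.5) also gives $\Pr(G^c)\le C\varepsilon\Phi(-\ell)$. Averaging (3.6) now proves (3.8) below.

It remains to consider the absolute error. If $\ell^4\varepsilon\le1$, then $(1+\ell^2)\varepsilon\le\varepsilon+\sqrt\varepsilon$, so (3.8) applies. If $\ell^4\varepsilon>1$, then Lemma A.5(b) gives $e_1+\Phi(-\ell)\le C\ell^{-8}+\Pr(G^c)\le C\varepsilon^2$. In either case,
$$|e_1-\Phi(-\ell)|\le C(1+\ell^4)\Phi(-\ell)\varepsilon+C\varepsilon^2.\tag{3.7}$$
This implies (3.9), which is trivial when $\varepsilon$ is not small. We have proved the main result.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. For all $N_1,N_2$, all $p>n\ge1$, all $\Sigma>0$ and all $\mu$,*
$$\Big|\log\frac{e_1}{\Phi(-\ell)}\Big|\le C(1+\ell^4)\varepsilon\qquad\text{whenever }(1+\ell^2)\varepsilon\le c,\tag{3.8}$$
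*and, without this restriction,*
$$|e_1-\Phi(-\ell)|\le C\varepsilon .\tag{3.9}$$

In particular, $e_1/\Phi(-\ell)\to1$ if $\varepsilon\to0$ and $\ell=o(\varepsilon^{-1/4})$. Also $-\log e_1\sim\ell^2/2$ if $\ell\to\infty$ and $\ell=o(\varepsilon^{-1/2})$.

### 3.3. The term of order $1/n$

Assume now that $n\to\infty$ and $\zeta\to0$, so that $\varepsilon=O(1/n)$. By passing to subsequences, we may suppose that $\ell$ is bounded or tends to infinity. In the latter case, (3.7) gives $e_1-\Phi(-\ell)=o(1/n)$, which is (3.12) below.

Let $\ell$ be bounded, and put $\rho=(\alpha^2+\beta^2)\eta'P^2\eta/v_0\in[0,1]$. By Lemma A.4(b), up to terms $o(1/n)$,
$$EU_1=EU_2=0,\qquad EU_1^2=\frac2n,\qquad EU_1U_2=\frac{2\rho}n,\qquad EU_2^2=\frac{2\rho^2}n .$$
On $G$,
$$\ell_M/\ell-1=U_1-\tfrac12U_2-\tfrac12U_1U_2+\tfrac38U_2^2+O(U^3).$$
Since $EU^3=O(n^{-3/2})$, Taylor's formula and (3.5) yield
$$E\{\Phi(-\ell_M)\mid G\}=\Phi(-\ell)+\frac{\phi(\ell)}{4n}\{(2-\rho)^2\ell^3+(4\rho-3\rho^2)\ell\}+o(n^{-1}).\tag{3.10}$$

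Given $M$, the third and fourth standardized cumulants of $T$ are, by (A.11),
$$\kappa_3=-\frac{6\alpha\beta\,\eta'M^3\eta}{v_M^{3/2}},\qquad \kappa_4=\frac{6\operatorname{tr}M^4+12(\alpha^2+\beta^2)\eta'M^4\eta}{v_M^2}.$$
Both are $O(1/n)$ on $G$. By Lemma A.4(a), the $n$ nonzero eigenvalues of $M/\omega$ tend to one uniformly, in probability. By (2.7), $n\omega^2/v=1-\rho+o(1)$. Hence
$$n\kappa_3=-6(1-\rho)\ell+o_P(1),\qquad n\kappa_4=6(1-\rho^2)+o_P(1).$$
Lemma A.5(c) and bounded convergence show that $e_1-E\{\Phi(-\ell_M)\mid G\}$ equals
$$\frac{\phi(\ell)}{4n}\{-4(1-\rho)(\ell^3-\ell)+(1-\rho^2)(\ell^3-3\ell)\}+o(n^{-1}).\tag{3.11}$$
When (3.10) and (3.11) are added, $\rho$ cancels, and we obtain the following expansion.

**Theorem 3.2.** *Suppose that $n\to\infty$ and $n\lambda_1^2/\operatorname{tr}\Sigma^2\to0$. Then, uniformly in $\mu$ and in the ratio $N_1/N_2$,*
$$e_1=\Phi(-\ell)+\frac{\ell^3+\ell}{4n}\,\phi(\ell)+o(n^{-1}).\tag{3.12}$$

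Since $\varepsilon$ is of exact order $1/n$ here, the order of (3.9) cannot be improved.

**Remark 3.1.** The two terms in (3.12) are those of the tail of Student's $t_n$. In the order of limits used in [14], this distribution appears exactly. Namely, *if $N_1,N_2$ are fixed, $\zeta\to0$ and $\theta$ is bounded, then*
$$e_1-\Pr(t_n>\ell_0)\to0 .\tag{3.13}$$
To prove this, let $Z=\sqrt fX$. Then $T$ is a positive multiple of $(Z'\Lambda x)'(Z'\Lambda Z/\operatorname{tr}\Lambda)^{-2}(Z'\Lambda y)$, and the middle matrix tends to $I_n$ in probability. Given $x$ and $y$, the rows of $(Z'\Lambda x,Z'\Lambda y)/(\operatorname{tr}\Lambda^2)^{1/2}$ are independent centred bivariate normal vectors. By Chebyshev's inequality, their variances are $1+\alpha^2\theta^2/n$ and $1+\beta^2\theta^2/n$, and their covariance is $-\alpha\beta\theta^2/n$, each up to $o_P(1)$.

For $n$ such pairs with correlation $-\varrho$, regression of one coordinate on the other shows that the sum of products is positive with probability $\Pr\{t_n>\sqrt n\,\varrho(1-\varrho^2)^{-1/2}\}$. For the values above, this threshold is $\ell_0$. This proves (3.13).

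The quantity $l$ in [14, (3.20)] is $\ell_0$ with $\theta^2$ replaced by $2\theta^2$. The discrepancy arises because the vectors $\boldsymbol w_1\pm\boldsymbol w_2$ of that paper have covariance $2I$, so the noncentrality parameters there should be halved. For $N_1=N_2$ and $\theta^2=4$, the iterated limit of $e_1$ is $\Phi(-1/\sqrt2)\approx0.240$. The printed formula gives $\Phi(-2/\sqrt3)\approx0.124$.

**Remark 3.2.** The factor $\ell^4$ in (3.8) is also necessary. The logarithm of the ratio of the $t_n$ density to $\phi$ at $t$ is
$$\tfrac12t^2-\tfrac12(n+1)\log(1+t^2/n)+O(1/n),$$
where the last term does not depend on $t$. This increases for $t\ge1$, and it is at least $t^4/(12n)-t^2/(2n)-C/n$ for $t^2\le n$. Hence $\log\{\Pr(t_n>\ell)/\Phi(-\ell)\}\ge c\ell^4/n$ for $C\le\ell\le\sqrt n$. By (3.13), a bound of the same form holds for $e_1$ when $\Sigma=I$ and $p$ is large enough.

### 3.4. Dominating eigenvalues

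A few large eigenvalues may prevent $\varepsilon$ from being small. To cover this case, let
$$T^*=x'P^2y+\{v-\mathcal L(P^4)\}^{1/2}z,\tag{3.14}$$
where $x,y$ are as in (3.1) and $z$ is an independent $N(0,1)$ variable. This is well defined by (2.5). It has mean $-\ell\sqrt v$ and variance $v$, and its characteristic function follows from (A.11).

Assume that $f/n^{3/4}\to\infty$, and put $\delta=\sqrt n/f$. From (1.2), $c\le\beta\le\alpha\le C\sqrt n$. Together with (2.5), this gives
$$r\le C\sqrt v,\qquad \omega\le4\sqrt{v/f},\qquad v_0\le C(1+\ell)\sqrt{nv}.\tag{3.15}$$
By Lemma A.3, $U_1\to0$ in probability and $|EU_2|\le C(1+\ell)\delta$. We again pass to subsequences. If $\ell\to\infty$, then $v_M=o_P(\ell^2v)$, so $\ell_M\to\infty$ in probability. Both $e_1$ and $\Pr(T^*>0)$ then tend to zero by Chebyshev's inequality.

Let $\ell$ be bounded. Since $1+r\le2n/f$, Lemma A.3(c) gives $\operatorname{Var}\sqrt{v_M/v}\le Cn^{3/2}/f^2\to0$. Thus $U_2\to0$ in probability.

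Let $J=\{i:\pi_i^2\le\sqrt{\delta v}\}$, and let $x_J$ be $x$ with the coordinates outside $J$ set to zero. Write $T=T_0+T_1+T_2$, where
$$T_0=\sum_{i\notin J}\pi_i^2x_iy_i,\qquad T_1=x_J'My_J,\qquad T_2=x_{J^c}'(M-P^2)y+x_J'(M-P^2)y_{J^c}.$$
Both $E|Px|^2$ and $E|Py|^2$ are at most $v_0$. Both $E|Px_{J^c}|^2$ and $E|Py_{J^c}|^2$ are at most $\mathcal L(P^4)/\sqrt{\delta v}\le\sqrt{v/\delta}$. Hence Lemma A.3(a) and (3.15) give
$$ET_2^2\le Cf^{-1}v_0\sqrt{v/\delta}\le C\sqrt\delta\,v=o(v).$$

Given $M$, the variables $T_0$ and $T_1$ are independent. So are $T_0$ and $T_1^*=T^*-T_0$. It follows that the conditional mean and variance of $T_1/\sqrt v$ differ from those of $T_1^*/\sqrt v$ by $o_P(1)$.

The matrices of the bilinear forms in $T_1$ and $T_1^*$ have norm $o_P(\sqrt v)$, by Lemma A.2, (3.15) and the definition of $J$. For a fixed matrix $A\ge0$, the representation (A.12) gives
$$\log Ee^{it\,x'Ay}=it\,E(x'Ay)-\tfrac12t^2v_A+O(|t|^3\|A\|v_A),\qquad |t|\,\|A\|\le\tfrac12 .$$
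Therefore the difference between the characteristic functions of $T/\sqrt v$ and $T^*/\sqrt v$ tends to zero pointwise.

The sequence $T^*/\sqrt v$ is tight. The inequality of Carbery and Wright [3] for quadratic polynomials in normal variables gives $\Pr(|T^*|\le t\sqrt v)\le C\sqrt t$, so no limit law has an atom at zero. This proves the last theorem.

**Theorem 3.3.** *Along any sequence of parameters with $p>n$ and $f/n^{3/4}\to\infty$,*
$$e_1-\Pr(T^*>0)\to0 .$$

For example, let $\Sigma=\operatorname{diag}(p,1,\dots,1)$, with $n\to\infty$ and $p/n^{3/2}\to\infty$. Let $\mu$ be orthogonal to the first axis, with $\ell$ held fixed. Then $\pi_1\to1$, $f\sim n$, and $v\to1$ by (2.4). Hence $e_1\to\Pr(z_1z_2>\ell)$ for independent standard normal $z_1,z_2$. Thus $\varepsilon$ cannot be replaced by $1/f$ in Theorem 3.1.

## Appendix

In Lemmas A.1–A.4, $f$ exceeds a large absolute constant, and $x,y$ denote nonrandom vectors. We write $\xi\prec s$ if $\|\xi\|_q\le Cs$ for all $1\le q\le cf$. For a vector or a matrix, this refers to its Euclidean or operator norm. Such bounds may be summed, and a bounded number of them may be multiplied. We use the following standard facts; see [13,15] for the first two.

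* If $\xi$ has independent standard normal or random sign coordinates, then $\|y'\xi\|_q\le C\sqrt q\,|y|$ (Khintchine) and $\|\xi'A\xi-\operatorname{tr}A\|_q\le C(\sqrt q\|A\|_F+q\|A\|)$ (Hanson–Wright).
* For $t<1$, the unit sphere of $\mathbb R^k$ has a $t$-net of at most $(3/t)^k$ points. Consequently, if $k\le Cf$ and a random linear or quadratic form is $\prec s$ at each unit vector, then its norm is $\prec s$.
* $\|1/\chi_k^2\|_q\le C/k$ for $q\le k/4$.
* $\operatorname{Var}\xi(X)\le f^{-1}E\|\nabla\xi\|_F^2$ (Poincaré).

Let $X_J$ consist of the rows of $X$ indexed by $J$, and define $B_J$ in the same way. Let $\Lambda_J$ and $P_J$ be the corresponding diagonal blocks. Put
$$H^{(J)}=(X'\Lambda X-X_J'\Lambda_JX_J)^{-1},\qquad \Gamma_J=X_JH^{(J)}X_J',\qquad Q=\Lambda-\Lambda XHX'\Lambda .$$

**Lemma A.1.** *There is an integer $m$ with $cf\le m\le f$ such that, for $|J|\le2m$,*
$$H^{(J)}\prec1,\qquad \operatorname{tr}H^{(J)}\prec f,\qquad \Gamma_J\prec1,\qquad\Gamma_J^{-1}\prec1 .$$

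**Proof.** Let $Z=\sqrt fX=(z,Z_-)$, where $z$ is the first column. For $\nu\in[0,\infty)^p$, put
$$\psi_1(\nu)=\sup_{b\in\mathbb R^n}\Big\{2b_1-\sum_i\nu_i(Zb)_i^2\Big\},\qquad \psi_2(\nu)=\sup_{y:\,Z_-'y=0}\Big\{2y'z-\sum_i\nu_iy_i^2\Big\}.$$
Then $\psi_1=H^{(J)}_{11}/f$ when $\nu_i=\lambda_i1_{\{i\notin J\}}$, and $\psi_2=f/H_{11}$ when $\nu_i=1/\lambda_i$. For $q\ge1$, the functions $E\psi_j(\nu)^q$ are convex, symmetric and nonincreasing in $\nu$.

Form $\nu^*$ by keeping the entries larger than $\frac12$, and replacing the others by $\lfloor2\sum_{\nu_i\le1/2}\nu_i\rfloor$ entries equal to $\frac12$, together with zeros. After the small entries of $\nu$ are decreased until their sum is a multiple of $\frac12$, the vector is a convex combination of permutations of $\nu^*$. Hence
$$E\psi_j(\nu)^q\le E\psi_j(\nu^*)^q .$$

For a number $t>0$ and $s=t/(1+t)$, we have $\min(1,2t)\ge s+s(1-s)$ and $\min(1/t,4t)\le9s(1-s)$. So in both cases the reciprocals of the nonzero entries of $\nu^*$ are at most 2 and sum to at most $9f$. The number $p^*$ of nonzero entries is at least $n+f-|J|-1$ in the first case, and at least $p-n+f-1$ in the second.

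Consider the first case, with $|J|\le f/4$. Let $Z_*$ consist of the $p^*$ rows with nonzero weight, and let $\xi'$ be the first row of $Z_*^+$. The Gauss–Markov theorem gives $\psi_1(\nu^*)\le\sum\xi_i^2/\nu_i^*$. The vector $\xi$ is spherically distributed, and $|\xi|^{-2}\sim\chi^2_{p^*-n+1}$, so $|\xi|^2\prec1/f$. Comparing its direction with that of a standard normal vector gives $\sum\xi_i^2/(\nu_i^*|\xi|^2)\prec f/p^*$. Thus $\psi_1\prec1/n$.

In the second case, $\nu^*$ has $k\le n-f+1$ zero entries. Let $b$ be the shortest vector for which $z-Z_-b$ vanishes on these $k$ rows. Then $|b|^2\sim\chi_k^2/\chi^2_{n-k}\prec n/f$. Given these rows, the other coordinates of $z-Z_-b$ are independent $N(0,1+|b|^2)$. Hence
$$\psi_2(\nu^*)\le\sum_{\nu_i^*>0}(z-Z_-b)_i^2/\nu_i^*\prec(n/f)f=n .$$

Now let $\xi\sim N_n(0,I)$ be independent of $X$, and put $\tau=\xi'H^{(J)}\xi/f$. By rotation invariance, $\tau$ is distributed as $\chi_n^2H_{11}^{(J)}/f$. Since $H^{(J)}\ge H$, we get $\|\tau^{\pm1}\|_{q_0}\le C$ for some $q_0=cf\le f/2$. Take $m=\lfloor q_0/4\rfloor$.

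Conditional expectation given $X$ shows that $\operatorname{tr}H^{(J)}\prec f$. Keeping only the largest eigenvalue in $\tau$, and using $\|\chi_1^2\|_{q_0}\ge cq_0$, shows that $H^{(J)}\prec1$. For each unit vector $y$, the variable $y'\Gamma_Jy$ is distributed as $\tau$, so $\|\Gamma_J\|$ is bounded in $L^{q_0}$.

Finally, let $t<1$. If $\lambda_{\min}(\Gamma_J)\le t$ and $\|\Gamma_J\|\le1/t$, then $y'\Gamma_Jy\le4t$ at some point of a $t$-net. Therefore
$$\Pr\{\lambda_{\min}(\Gamma_J)\le t\}\le(Ct)^{q_0}+(3/t)^{q_0/2}(Ct)^{q_0},$$
which gives $\Gamma_J^{-1}\prec1$. □

**Lemma A.2.** *If $|Px|\le1$ and $|Py|\le1$, then*
$$x'(Q-P)y\prec1,\qquad B'y\prec1,\qquad (Q-P)y\prec\sqrt r .$$
*For every index set $J$, both $M_{JJ}$ and $(Q-P)_{JJ}$ are $\prec\omega+\max_{i\in J}\pi_i^2$. In particular, $M\prec r$ and $Q-P\prec r$.*

**Proof.** First let $|J|\le2m$ and $\Theta=\Gamma_J-I$. The identity $H^{(J)}-H=H^{(J)}X_J'\Lambda_JX_JH$ gives
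$$Q_{JJ}=(\Lambda_J^{-1}+\Gamma_J)^{-1}=(P_J^{-1}+\Theta)^{-1},\qquad B_J=Q_{JJ}X_JH^{(J)} .$$
Hence
$$P_J^{-1}B_J=(I-\Theta Q_{JJ})X_JH^{(J)},\qquad P_J^{-1}(Q_{JJ}-P_J)P_J^{-1}=\Theta Q_{JJ}\Theta-\Theta .$$
Both are $\prec1$, because $\|Q_{JJ}\|\le\|\Gamma_J^{-1}\|$ and $\|X_JH^{(J)}\|^2\le\|\Gamma_J\|\,\|H^{(J)}\|$.

Let $A$ be $P^{-1}MP^{-1}$ or $P^{-1}(Q-P)P^{-1}$. We have shown that every submatrix of $A$ with at most $m$ rows and $m$ columns is $\prec1$. Also, the law of $A$ is unchanged by conjugation with a diagonal matrix of signs.

We claim that $y'Ay\prec1$ for $|y|=1$. As in [2], order the coordinates by decreasing $|y_i|$ and cut them into blocks $J_0,J_1,\dots$ of size $m$, the last possibly smaller. The block maxima $\bar y_k$ satisfy $\sum_{k\ge1}\bar y_k^2\le1/m$. Attach independent random signs $\xi_i$ to the coordinates outside $J_0$. Then $y'Ay$ has the law of
$$y_{J_0}'Ay_{J_0}+2\sum_{i\notin J_0}\xi_iy_i(Ay_{J_0})_i+\xi'\tilde A\xi,\qquad \tilde A=(y_iA_{ij}y_j)_{i,j\notin J_0}.$$
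The first term is $\prec1$. Summation over blocks gives
$$\sum_{i\notin J_0}y_i^2(Ay_{J_0})_i^2\prec\frac1m,\qquad \|\tilde A\|\prec\frac1m,\qquad\|\tilde A\|_F^2\prec\frac1m,\qquad \operatorname{tr}\tilde A\prec1 .$$
The claim follows from the Khintchine and Hanson–Wright inequalities. By polarization, it gives the first two assertions. By the net argument, it also gives $(APy)_J\prec1$ when $|Py|\le1$ and $|J|\le m$.

Now cut an arbitrary set $J$ into blocks of size $m$ in order of decreasing $\pi_i$. The squares of the block maxima of $\pi_i$ sum to at most $\max_J\pi_i^2+m^{-1}\operatorname{tr}P^2\le\max_J\pi_i^2+C\omega$. Summation over blocks in $PA(Py)$, and over pairs of blocks in $(PAP)_{JJ}$, gives the remaining assertions. □

We write $\xi\approx b\ [s]$, and call $s$ the scale, if
$$\|\xi-b\|_q\le Cs\sqrt{q/f}\quad(2\le q\le cf)\qquad\text{and}\qquad|E\xi-b|\le Cs/f .$$
Bounds measured in terms of $\kappa$ and $P$, with no reference to $p$, were developed for ridge regression by Cheng and Montanari [5]. The moment recursion below is of the kind used in [4,8].

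**Lemma A.3.** *Let $|Px|\le1$ and $|Py|\le1$. Then*

(a) $x'My\approx x'P^2y\ [1]$,

(b) $x'M^2y\approx x'Ky\ [r]$,

(c) $\operatorname{Var}\sqrt{v_M}\le Cr(1+r)v_0/f$.

**Proof.** Put $M_k=BH^kB'$, $h_k=f^{-1}\operatorname{tr}H^k$ and $g_k=f^{-1}\operatorname{tr}M_k$. By Lemmas A.1 and A.2, for $|u|\le1$ and bounded $k\ge0$,
$$H,\ h_{k+1},\ B'y,\ u'Qy\prec1,\qquad B,\ Qu\prec\sqrt r,\qquad g_k\prec\omega .\tag{A.1}$$

*Step 1: the trace of $H$.* Let $\tau_i=\Gamma_{\{i\}}$ and $\varrho_i=(1-\pi_i+\pi_i\tau_i)^{-1}$, so that $\varrho_i^{\pm1}\prec1$. The diagonal entries of the projection $\Lambda^{1/2}XHX'\Lambda^{1/2}$ are $\pi_i\varrho_i\tau_i$, and they sum to $n=\sum\pi_i$. This can be written as
$$\sum_iw_i\varrho_i(\tau_i-1)=0 .\tag{A.2}$$
We have $\operatorname{tr}H^{(i)}-\operatorname{tr}H=\pi_i\varrho_i|X_iH^{(i)}|^2\prec\pi_i$ and $\|H^{(i)}\|_F^2\prec f$. The Hanson–Wright inequality therefore gives $\|\tau_i-h_1\|_q\le C\sqrt{q/f}$. Also $|E(\tau_i-h_1)|\le C\pi_1/f$.

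Since $(\sum w_i\varrho_i)^{-1}\le\sum w_i\varrho_i^{-1}\prec1$, equation (A.2) gives the first bound below. It also implies $\sum w_i(\tau_i-1)=\sum w_i\pi_i\varrho_i(\tau_i-1)^2$, which gives the second:
$$\|h_1-1\|_q\le C\sqrt{q/f},\qquad|Eh_1-1|\le C\pi_1/f.\tag{A.3}$$

*Step 2: integration by parts.* Direct differentiation gives
$$\begin{gathered}dB=Q\,dX\,H-B\,dX'B,\qquad dQ=-Q\,dX\,B'-B\,dX'Q,\\ dH=-B'dX\,H-H\,dX'B.\end{gathered}\tag{A.4}$$
Let $u=Px$ and $z=Py$. For $\gamma\in\mathbb R^n$, let $\partial_\gamma$ be the derivative in the direction $dX=u\gamma'$. Write $\partial_j$ when $\gamma$ is the $j$th coordinate vector. For $\gamma=\gamma(X)$, put
$$D(\gamma)=u'X\gamma-f^{-1}\sum_j\partial_j\gamma_j .$$
Gaussian integration by parts gives $E\{D(\gamma)\xi\}=f^{-1}E\,\partial_\gamma\xi$. This is legitimate for the functions used below. They are smooth off the set $\{\operatorname{rank}X<n\}$, which has codimension at least two, and Lemma A.1 supplies the integrability.

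Suppose that $\xi=R\pm D(\gamma)$. Taking expectations, and then multiplying by $\xi^{q-1}$ for even $q$ and applying Hölder's inequality, we get
$$E\xi=ER,\qquad\|\xi\|_q\le\|R\|_q+(q\|\partial_\gamma\xi\|_{q/2}/f)^{1/2}.\tag{A.5}$$

We have $x-u=\Lambda^{-1}u$, $\Lambda^{-1}Q=I-XB'$ and $\Lambda^{-1}B=XH$. Hence
$$x'Q=u'Q+u'-u'XB',\qquad x'B=u'B+u'XH .$$
Substituting the definition of $D$ and using (A.4), we obtain the following exact identities, in which $h=1-h_1$:
$$x'(Q-P)y=h\,u'Qy+f^{-1}u'My-D(B'y),\tag{A.6}$$
$$\begin{aligned}x'M_ky={}&h\,u'M_ky+h_{k+2}u'Qy-\sum_{j=1}^kh_{j+1}u'M_{k-j}y\\&-(k+2)f^{-1}u'M_{k+1}y+D(H^{k+1}B'y),\end{aligned}\tag{A.7}$$
$$x'Q^2z=h\,u'Q^2z+(1+g_0)u'Qz+f^{-1}u'(MQ+QM)z-D(B'Qz),\tag{A.8}$$
$$\begin{aligned}x'MQz={}&h\,u'MQz+h_2u'Q^2z-g_1u'Qz\\&-f^{-1}u'(2M_1Q+QM_1)z+D(HB'Qz),\end{aligned}\tag{A.9}$$
$$\begin{aligned}x'M^2y={}&h\,u'M^2y+h_2u'QMy-g_1u'My+g_2u'Qy\\&+f^{-1}u'(QM_2-2M_1M-MM_1)y+D(HB'My).\end{aligned}\tag{A.10}$$

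We use (A.8) only for $|x|\le1$. The scale $s$ is 1 in (A.6) and (A.7), and $r$ in (A.8)–(A.10). By (A.1), in each identity the coefficient of $h$, the coefficient of $f^{-1}$ and the argument $\gamma$ of $D$ are all $\prec s$. By (A.4), for such $\gamma$,
$$\partial_\gamma H,\ \partial_\gamma h_k,\ \partial_\gamma(B'y),\ \partial_\gamma(x'Qy)\prec s,\qquad \partial_\gamma B,\ \partial_\gamma(Qz)\prec s\sqrt r .$$
Thus the derivative $\partial_\gamma$ of each left side is $\prec s^2$. By (A.5), the terms containing $h$, $f^{-1}$ or $D$ contribute at most $Cs\sqrt{q/f}$ to the $L^q$ error.

*Step 3: fluctuations.* We first prove only the $L^q$ part of each statement $\approx$. From (A.6), $x'Qy\approx x'Py\ [1]$.

Let $b_1=b_2=1$ and
$$\bar M_0=P^2,\qquad\bar M_1=b_3P^2-P^3,\qquad\bar M_2=b_4P^2-2b_3P^3+P^4 .$$
These matrices satisfy $\bar M_k=b_{k+2}P^2-\sum_{j=1}^kb_{j+1}P\bar M_{k-j}$ and $f^{-1}\operatorname{tr}\Lambda^{-1}\bar M_k=b_{k+1}$. We show, for $k=0,1,2$ in turn, that
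$$h_{k+2}\approx b_{k+2}\ [1],\qquad x'M_ky\approx x'\bar M_ky\ [1].$$
By (A.5), (A.7) and the earlier cases,
$$x'(M_k-\bar M_k)y-(h_{k+2}-b_{k+2})\,x'P^2y\approx0\ [1].$$
Take $x=y$ to be the $i$th coordinate vector divided by $\pi_i$, and average with weights $w_i$. Since $B'\Lambda^{-1}B=H$, the result is
$$(h_{k+1}-b_{k+1})-(h_{k+2}-b_{k+2})\approx0\ [1].$$
Together with (A.3), this completes the induction. Summing diagonal entries gives
$$g_0\approx\omega_2,\qquad g_1\approx\bar g_1=b_3\omega_2-\omega_3,\qquad g_2\approx\bar g_2=b_4\omega_2-2b_3\omega_3+\omega_4\qquad[\omega].$$

In (A.8), the form $u'Qz$ has size and scale at most $\pi_1^2$, and $(1+\omega)\pi_1^2\le r$. Identities (A.8)–(A.10) therefore give in turn, with scale $r$,
$$\begin{aligned}x'Q^2z&\approx(1+\omega)x'P^2z\qquad(|x|\le1),\\ x'MQz&\approx x'\{(1+\omega)P^3-\bar g_1P^2\}z,\\ x'M^2y&\approx x'\{(1+\omega)P^4-2\bar g_1P^3+\bar g_2P^2\}y=x'Ky .\end{aligned}$$

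*Step 4: means.* Go through the identities again in the same order, taking expectations. The terms $D$ have mean zero, and the terms with $f^{-1}$ contribute $O(s/f)$.

Every other term is the product of a normalized trace (possibly plus a constant) and a bilinear form. By Step 3, the covariance of the two factors is $O(s/f)$. So the mean of the product may be replaced by the product of the means.

The terms containing $h$ are then $O(s/f)$ by (A.3). In (A.7), the term $h_{k+2}u'(Q-P)y$ has mean $O(1/f)$ by (A.6), whatever the bounded value of $Eh_{k+2}$. All other means have been found at an earlier stage. This proves (a) and (b).

*Step 5: proof of (c).* By Lemma A.2, $Q\prec\pi_1+r$ and $Qy\prec1+\sqrt r$. By (A.4), the differential of $X\mapsto My$ has norm $\prec\{r(1+r)\}^{1/2}|Py|$. Now $\sqrt{v_M}$ is the length of the vector formed by the columns of $M$ and $(\alpha^2+\beta^2)^{1/2}M\eta$. Its squared gradient is therefore $\prec r(1+r)v_0$, and the Poincaré inequality gives (c). □

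**Lemma A.4.** *Let $\zeta\le c$, let $\rho$ be as in Section 3.3, and put $F=B'B/\omega$. Then*

(a) $F-I_n\prec\sqrt\zeta$,

(b) $|EU_1|+|EU_2|\le C\sqrt\zeta/n$, *and there is a variable $Y\sim\chi_n^2/n-1$ with* $\|U_1-Y\|_2+\|U_2-\rho Y\|_2\le C\sqrt{\zeta/n}$.

**Proof.** We use Example (iii) of Section 2.3 throughout. The Hanson–Wright inequality and the net argument give
$$X'\Lambda^jX-f^{-1}(\operatorname{tr}\Lambda^j)I\prec(n^{-1}\operatorname{tr}\Lambda^{2j})^{1/2}+\lambda_1^j,\qquad j=1,2 .$$
Hence $H-I\prec\sqrt\zeta$ and $X'\Lambda^2X/\omega-I\prec\sqrt\zeta$. Since $B'B=HX'\Lambda^2XH$, this proves (a).

Let $y=\eta/|P\eta|$, $b=B'y$ and $\xi=X'Py$. Then $b-\xi\prec\sqrt\zeta$. Since $0\le Q\le\Lambda$, both $\|Q\|$ and $\|B\|^2$ are $\prec\sqrt{\zeta\omega}$. Also $(Q-P)y\prec\sqrt\zeta$. By (A.4), the differentials of $H$, $F$ and $b-\xi$ have norm $\prec\sqrt\zeta$, where matrices are given the Frobenius norm. By the Poincaré inequality, each of
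$$h_k,\qquad g_k/\omega,\qquad n^{-1}\operatorname{tr}F^2,\qquad|b|^2-|\xi|^2,\qquad b'Fb-|\xi|^2$$
has variance at most $C\zeta/n$.

Now repeat Step 4 of the preceding proof. Each of its three sources of error gains a factor $\sqrt\zeta$:

* $|Eh|\le C\zeta/f$, by (A.3).
* Each covariance involves a trace, whose standard deviation has just been improved by this factor.
* Each term with $f^{-1}$ begins with $u'B$ or $u'Q$, and now $B'u\prec\pi_1\le C\zeta$ and $|Qu|\le\lambda_1\le C\sqrt{\zeta r}$.

This proves the bound on the means. Finally, take $Y=f|\xi|^2/n-1$, and note that
$$1+U_1=|b|^2,\qquad 1+U_2=\frac{\omega v_0}{v}\Big\{(1-\rho)\frac{\operatorname{tr}F^2}{f}+\rho\,b'Fb\Big\}.$$
The bounds on the means and variances, together with (2.7), give the rest of (b). □

The last lemma uses the saddlepoint method; see Daniels [7].

**Lemma A.5.** *Let $A\ne0$ be nonrandom and positive semidefinite, and let $T=x'Ay$ with $x,y$ independent and distributed as in (3.1). In this lemma, write $\ell$ and $\varepsilon$ for $\ell_A$ and $\varepsilon_A$.*

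(a) *If $(1+\ell^2)\varepsilon\le c$, then* $|\log\{\Pr(T>0)/\Phi(-\ell)\}|\le C(1+\ell^4)\varepsilon$.

(b) $\Pr(T>0)\le C\ell^{-8}$.

(c) *Uniformly for bounded $\ell$, with $\kappa_j$ the standardized cumulants of $T$,*
$$\Pr(T>0)=\Phi(-\ell)+\phi(\ell)\Big\{\frac{\kappa_3}6(\ell^2-1)+\frac{\kappa_4}{24}(\ell^3-3\ell)\Big\}+O(\varepsilon^2).$$

**Proof.** Scale $A$ so that $v_A=1$. Part (b) follows from Markov's inequality and the hypercontractive bound $\|T-ET\|_8\le7$ for a quadratic polynomial in normal variables with unit variance.

For $|\operatorname{Re}z|<\varepsilon^{-1/2}$, the function $\Psi(z)=\log Ee^{zT}$ is
$$\Psi(z)=-\tfrac12\operatorname{tr}\log(I-z^2A^2)+\eta'(I-z^2A^2)^{-1}\{-\alpha\beta zA+\tfrac12(\alpha^2+\beta^2)z^2A^2\}\eta .\tag{A.11}$$
Write $\Psi(z)=-\ell z+z^2/2+R(z)$. For $k\ge1$, the coefficients of $z^{2k+1}$ and $z^{2k+2}$ in $R$ are bounded by $\ell\varepsilon^k$ and $\varepsilon^k$ respectively. Hence
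$$|R^{(j)}(z)|\le C\varepsilon(\ell+|z|)^{4-j},\qquad j=0,1,2,\quad|z|\sqrt\varepsilon\le\tfrac12 .$$

We also need the decay of $e^\Psi$ on vertical lines. In distribution,
$$T=\tfrac12\sum_ka_k\chi^2_{1,\gamma_k},\qquad\sum_ka_k^2(\tfrac12+\gamma_k)=v_A,\tag{A.12}$$
where the noncentral chi-squares are independent and the $a_k$ run over the eigenvalues of $A$ and their negatives. Let $0<s\le\frac12\varepsilon^{-1/2}$ and $\tilde a_k=a_k/(1-sa_k)$. Then
$$\operatorname{Re}\Psi(s+it)-\Psi(s)=-\frac14\sum_k\log(1+t^2\tilde a_k^2)-\frac12\sum_k\frac{\gamma_kt^2\tilde a_k^2}{(1-sa_k)(1+t^2\tilde a_k^2)} .$$
Since $\log(1+u)\ge u/(1+u)$, the right side is at most $-ct^2/(1+\varepsilon t^2)$. Keeping only the two largest $|a_k|$ shows that it is also at most $-\frac12\log(1+4\varepsilon t^2/9)$. Average these two bounds. It follows that the inversion integral
$$\Pr(T>0)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{e^{\Psi(s+it)}}{s+it}\,dt\tag{A.13}$$
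converges absolutely. It also follows that, for any fixed $c_1>0$, the range $|t|>c_1\varepsilon^{-1/2}$ contributes at most $Ce^{\Psi(s)-c/\varepsilon}$.

For (a), choose $s$ with $\Psi'(s)=1$, and let $\ell'=s-1$. The bound on $R'$ shows that such an $s$ exists in $[\frac12(1+\ell),2(1+\ell)]$, and that $\ell'=\ell+O(\varepsilon s^3)$. For $|t|\le c_1\varepsilon^{-1/2}$, with $c$ and $c_1$ small,
$$|\Psi(s+it)-\Psi(s)-it+\tfrac12t^2|\le C\varepsilon(s+|t|)^2t^2\le\tfrac14t^2 .$$
Formula (A.13), applied to a $N(-\ell',1)$ variable, gives
$$\frac1{2\pi}\int\frac{e^{it-t^2/2}}{s+it}\,dt=e^{\ell's-s^2/2}\Phi(-\ell'),$$
and this is of exact order $1/s$. Consequently,
$$\Pr(T>0)=e^{(\ell'-\ell)s+R(s)}\,\Phi(-\ell')\{1+O(\varepsilon s^2)\}.$$
The exponent and $\log\{\Phi(-\ell')/\Phi(-\ell)\}$ are both $O(\varepsilon s^4)$. This proves (a).

For (c), we may assume that $\varepsilon$ is small. Take $s=1$ and $z=1+it$. For $|t|\le c_1\varepsilon^{-1/2}$, with $c_1$ small,
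$$e^{R(z)}=1+\frac{\kappa_3z^3}6+\frac{\kappa_4z^4}{24}+O(\varepsilon^2|z|^8e^{t^2/4}).$$
Insert this in (A.13), and use $(2\pi)^{-1}\int z^{k-1}e^{-\ell z+z^2/2}dt=(-d/d\ell)^k\Phi(-\ell)$. This proves (c). □

## References

[1] T. Bodnar, N. Parolya, Reviving pseudo-inverses: asymptotic properties of large dimensional Moore–Penrose and ridge-type inverses with applications, arXiv:2403.15792.

[2] E.J. Candès, J. Romberg, T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Comm. Pure Appl. Math. 59 (2006) 1207–1223.

[3] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001) 233–248.

[4] S. Chatterjee, Stein's method for concentration inequalities, Probab. Theory Related Fields 138 (2007) 305–321.

[5] C. Cheng, A. Montanari, Dimension free ridge regression, Ann. Statist. 52 (2024) 2879–2912.

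[6] E. Dobriban, S. Wager, High-dimensional asymptotics of prediction: ridge regression and classification, Ann. Statist. 46 (2018) 247–279.

[7] H.E. Daniels, Tail probability approximations, Internat. Statist. Rev. 55 (1987) 37–48.

[8] Y. He, A. Knowles, R. Rosenthal, Isotropic self-consistent equations for mean-field random matrices, Probab. Theory Related Fields 171 (2018) 203–249.

[9] D.C. Hoyle, Accuracy of pseudo-inverse covariance learning: a random matrix theory analysis, IEEE Trans. Pattern Anal. Mach. Intell. 33 (2011) 1470–1481.

[10] T. Kubokawa, M. Hyodo, M.S. Srivastava, Asymptotic expansion and estimation of EPMC for linear classification rules in high dimension, J. Multivariate Anal. 115 (2013) 496–515.

[11] M. Okamoto, An asymptotic expansion for the distribution of the linear discriminant function, Ann. Math. Statist. 34 (1963) 1286–1301.

[12] S. Raudys, R.P.W. Duin, Expected classification error of the Fisher linear classifier with pseudo-inverse covariance matrix, Pattern Recognition Lett. 19 (1998) 385–392.

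[13] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. 18 (2013) no. 82.

[14] M.S. Srivastava, Minimum distance classification rules for high dimensional data, J. Multivariate Anal. 97 (2006) 2057–2070.

[15] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[16] C. Wang, B. Jiang, On the dimension effect of regularized linear discriminant analysis, Electron. J. Statist. 12 (2018) 2709–2742.

[17] T. Yamada, M. Hyodo, T. Seo, The asymptotic approximation of EPMC for linear discriminant rules using a Moore–Penrose inverse matrix in high dimension, Comm. Statist. Theory Methods 42 (2013) 3329–3338.

[18] Y. Zhang, Z. Pu, L. Yan, J. Hu, Structural effect and spectral enhancement of high-dimensional regularized linear discriminant analysis, arXiv:2507.16682.
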